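# Randomized Block Frank-Wolfe: Attracting Saddle Points and Step Sizes That Reach Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** On nonconvex programs, Frank-Wolfe (FW) and its randomized block version (RB-FW) are known to approach stationarity. Whether they find local minima is a separate question. Gradient descent avoids strict saddle points from almost every initialization, and the present work shows that FW does not. A quadratic program in three variables is constructed on which FW converges to a nondegenerate interior saddle from *every* starting point and under all the standard diminishing step sizes. This behavior survives every sufficiently small smooth perturbation of the objective. On products of this program, it also survives random block selection with probability arbitrarily close to one. Exact line search can likewise be trapped from an open set of starting points. A remedy is then developed that changes only the step size, multiplying it by an independent uniform random number. On any product of polytopes, and for almost every linear perturbation of any twice continuously differentiable objective, the resulting iterates converge almost surely to a strict local minimizer.

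## I. Introduction

The FW algorithm [1], [2] accesses the feasible set only through linear minimization. When this set is a Cartesian product, RB-FW lowers the cost of an iteration by updating a few randomly drawn blocks [3], [4]. Zhang, Wang, Romero, and Giannakis [5] designed feasible step sizes for any number of blocks. They also extended the nonconvex analysis of [6] to RB-FW, for both diminishing step sizes and line search. These results bound the duality gap, which vanishes at saddle points as well as at minimizers.

For other first-order methods, this distinction is well understood. Gradient, mirror, and coordinate descent avoid strict saddles from almost every initialization [7], and related results hold with vanishing steps [8] or noise [9]. Projected gradient descent can be attracted to a saddle at which strict complementarity fails [10], but for semialgebraic problems a generic linear perturbation removes this obstruction [11]. These analyses linearize the update near the saddle. On a polytope, however, the FW update is discontinuous at the saddle. FW methods with second-order guarantees have relied on Hessian-based subproblems [10], [12]. The closest first-order result concerns continuous time, where best-response dynamics generically reach pure equilibria of potential games [13]. The known examples of nonconvergent FW iterates [14] are convex and involve no saddles.

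The present paper addresses the question for discrete-time FW and RB-FW over polytopes, with three results.

1. Under every step size proposed in [5], including the classical $2/(t+2)$, a nondegenerate saddle can attract all starting points, for an open set of objectives (Theorem 1). Neither random initialization nor a small random perturbation of the objective helps.
2. Under exact line search, a nondegenerate saddle can attract an open set of starting points, again for an open set of objectives (Theorem 2).
3. If the step sizes of [5] are multiplied by independent uniform random numbers, RB-FW generically converges to a strict local minimizer from every starting point (Theorem 3).

Several ingredients have precedents. Rescaling FW into an additive recursion is familiar from herding [15]; see also [16]. Random step sizes were used to avoid saddles in unconstrained coordinate descent [17]. Comparing two trajectories to show that a trapping region is thin is an idea of [18], and the use of Sard's theorem follows [19].

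Section II reviews RB-FW. Section III constructs the attracting saddles, Section IV analyzes the new step sizes, and Section V gives two applications. Section VI concludes. The lemmas are proved in the Appendix.

As for notation, vectors and matrices are boldface, sets are calligraphic, and $\|\cdot\|$ is the Euclidean or spectral norm. Two $C^2$ functions are *$\sigma$-close* if their gradients and their Hessians differ by at most $\sigma$ in norm on the feasible set.

## II. Preliminaries

Consider the program
$$\text{minimize } f(\mathbf x)\quad\text{subject to } \mathbf x\in\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_{N_b}\subset\mathbb R^d,$$
where each $\mathcal X_n$ is a polytope and $f$ is $C^2$ near $\mathcal X$. Fix $B\in\{1,\dots,N_b\}$ and set $\alpha:=B/N_b$.

> **Algorithm 1 (RB-FW).** Given $\mathbf x^0\in\mathcal X$, repeat for $t=0,1,\dots$
> 1. Draw a set $\mathcal B_t$ of $B$ blocks uniformly and independently of the past.
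> 2. For $n\in\mathcal B_t$, find a vertex $\mathbf s_n^t$ of $\mathcal X_n$ minimizing $\mathbf s_n^\top\nabla_{\mathbf x_n}f(\mathbf x^t)$.
> 3. Set $\mathbf x_n^{t+1}=(1-\gamma_t)\mathbf x_n^t+\gamma_t\mathbf s_n^t$ for $n\in\mathcal B_t$, and keep the other blocks.

Ties may be broken in any way that does not use future randomness. Classical FW is the case $B=N_b$. A deterministic step-size sequence is called *regular* if
$$\gamma_0=1,\qquad\gamma_t\to0,\qquad 0\le\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\le\alpha. \tag{1}$$
The two families of [5] are
$$\gamma_t=\frac{2}{qt^\rho+2}\quad\big(0<q\le\alpha,\ \tfrac12<\rho\le1\big)\qquad\text{and}\qquad\gamma_0=1,\quad\frac{1-\alpha\gamma_{t+1}}{\gamma_{t+1}^2}=\frac1{\gamma_t^2}.$$
Both are regular and square summable. For FW, the sequences $j/(t+j)$ with $j\ge1$ and the log-adaptive rule of [20] are regular too. *Exact line search* instead chooses $\gamma_t\in[0,1]$ to minimize $f(\mathbf x^{t+1})$.

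The duality gap is $g(\mathbf x):=\max_{\mathbf s\in\mathcal X}(\mathbf x-\mathbf s)^\top\nabla f(\mathbf x)$. For given $\mathbf x^t$ and $\gamma_t\in[0,1]$, it holds that [5, Lemma 1]
$$\mathbb E\big[f(\mathbf x^{t+1})\big]\le f(\mathbf x^t)-\alpha\gamma_tg(\mathbf x^t)+\gamma_t^2\bar C_f^B/2, \tag{2}$$
where $\bar C_f^B<\infty$ is the expected set curvature.

A point $\bar{\mathbf x}$ is *stationary* if $g(\bar{\mathbf x})=0$. Equivalently, it lies in the face
$$\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_{N_b}:=\arg\min_{\mathbf s\in\mathcal X}\mathbf s^\top\nabla f(\bar{\mathbf x}).$$
Let $\mathcal V$ be the subspace parallel to $\mathcal F$, let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal V$, and let $\mathbf H$ be the restriction of $\boldsymbol\Pi\nabla^2f(\bar{\mathbf x})$ to $\mathcal V$.

- The point is a *strict saddle* if $(\mathbf s-\bar{\mathbf x})^\top\mathbf H(\mathbf s-\bar{\mathbf x})<0$ for some $\mathbf s\in\mathcal F$.
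- It is *nondegenerate* if it lies in the relative interior of $\mathcal F$ and $\mathbf H$ is nonsingular.

By the second-order sufficient conditions, a nondegenerate stationary point is either a strict saddle or a strict local minimizer.

## III. Attracting Saddle Points of RB-FW

Near a saddle, FW zigzags rapidly in the directions of positive curvature. This section builds a polytope on which the zigzag reverses the average effect of the gradient in the direction of negative curvature.

### A. A polytope with five vertices

For a large integer $L$, let $\mathcal P\subset\mathbb R^3$ have the following vertices $\mathbf v_i=(\ell_i,a_i,b_i)$.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\ell_i$ | $-L$ | $-L$ | $-L$ | $L+1$ | $L+1$ |
| $a_i$ | $-1$ | $-2$ | $-4$ | $3$ | $-297$ |
| $b_i$ | $0.1$ | $10.1$ | $0.1$ | $0.1$ | $-299.9$ |

Call $\{1,2,3\}$ the *left* group and $\{4,5\}$ the *right* group. As $L\to\infty$, the section of $\mathcal P$ by the plane $x_1=0$ tends to a polygon containing $(1,0.1)$, $(-0.5,0.1)$, $(-149,-149.9)$, and $(-150.5,-149.9)$. Hence $\mathbf 0\in\operatorname{int}\mathcal P$ for large $L$.

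The objective will be $\frac12\mathbf x^\top\mathbf H_\epsilon\mathbf x$ with $\mathbf H_\epsilon:=\operatorname{diag}(1,1,-\epsilon)$. Write its gradient, divided by the step size, as $(\chi,\zeta,-\lambda)$. For small $\epsilon$, the variable $\lambda$ moves slowly. Freezing it gives two model recursions, in which ties are broken arbitrarily.

- **Planar model.** The state is $\mathbf z=(\chi,\zeta)$. Choose $i$ minimizing $\chi\ell_i+\zeta a_i-\lambda b_i$, and add $(\ell_i,a_i)$ to the state.
- **Scalar model.** The state is $\mathbf z=\zeta$. Choose $i$ minimizing $\zeta a_i-\lambda b_i$ over the left and right groups alternately, and add $a_i$ to the state.

A positive $\lambda$ rewards vertices of large height $b_i$. On this polytope, the reward *lowers* the average height of the chosen vertices.

**Lemma 1.** *Let $L$ be sufficiently large. For either model and every $R$, there is an $m$ such that every run of $m$ steps started from $\|\mathbf z\|\le R$ satisfies*
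$$\sum_kb_{i_k}\ge1\quad\text{if }\lambda=0,\qquad\qquad\sum_kb_{i_k}\le-1\quad\text{if }\lambda=1.$$

*Proof.* See Appendix A. ∎

Since $\lambda$ accumulates these heights, the values $0$ and $1$ act as barriers.

**Lemma 2.** *For either model and every $R$, there is an $\eta\in(0,1)$ with the following property. Suppose that $|\lambda_0|\le\eta$ and $0<\epsilon\le\eta$, and that for all $k<K$:*

- *(i) $\|\mathbf z^k\|\le R$;*
- *(ii) $i_k$ is a valid choice of the model at some state and parameter within $\eta$ of $(\mathbf z^k,\lambda_k)$, and $\mathbf z^{k+1}-\mathbf z^k$ is within $\eta$ of the corresponding increment;*
- *(iii) $\lambda_{k+1}=\theta_k\lambda_k+\epsilon(b_{i_k}+e_k)$, where $|e_k|\le\eta$, $\theta_k\ge1-\eta$, and every product of consecutive $\theta_k$ is at most $1+\eta$.*

*Then $|\lambda_K|\le2$. For the scalar model, $\eta$ does not depend on $L$.*

*Proof.* See Appendix B. ∎

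### B. Regular step sizes

Fix $L$ as above. The next lemma treats one block and allows for gradient errors.

**Lemma 3.** *There is a $\nu\in(0,\frac12)$ such that, for every $\underline\gamma>0$, there are $\epsilon\in(0,1)$ and $C$ with the following property. Let $\gamma_k\to0$ be positive and nonincreasing, with $\underline\gamma\le\gamma_0\le\nu$ and*
$$\log\frac{\gamma_j}{\gamma_k}\le\nu+\sum_{l=j}^{k-1}\gamma_l,\qquad j<k. \tag{3}$$
*Let $\|\mathbf o\|\le\nu$, $\mathbf y^0\in\mathcal P-\mathbf o$, and $\mathbf y^{k+1}=(1-\gamma_k)\mathbf y^k+\gamma_k(\mathbf v_{i_k}-\mathbf o)$, where $i_k$ minimizes $\mathbf v_i^\top\mathbf c^k$. If $\|\mathbf c^k-\mathbf H_\epsilon\mathbf y^k\|\le\nu\gamma_k$ for all $k<K$, then $\|\mathbf y^K\|\le C\gamma_K$.*

*Proof.* See Appendix C. ∎

**Theorem 1 (A globally attracting saddle).** *For every $N_b\ge1$ and $\delta\in(0,1)$, there are $\epsilon,\sigma>0$ such that the following holds. Let $\mathcal X=\mathcal P^{N_b}$, and let $f$ be $\sigma$-close to*
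$$f_0(\mathbf x):=\frac12\sum_n\mathbf x_n^\top\mathbf H_\epsilon\mathbf x_n.$$
*Then $f$ has a nondegenerate strict saddle $\bar{\mathbf x}\in\operatorname{int}\mathcal X$. For every $B$, every regular step-size sequence, and every $\mathbf x^0\in\mathcal X$, Algorithm 1 satisfies*
$$\|\mathbf x^t-\bar{\mathbf x}\|=\mathcal O(\gamma_t)$$
*with probability at least $1-\delta$. If $B=N_b$, this holds with certainty.*

*Proof.* Set $\hat\gamma:=\delta\nu^2/(8N_b)$, and take $\epsilon$ and $C$ from Lemma 3 with $\underline\gamma=\hat\gamma/4$. Let $\mathbf A:=\nabla^2f_0$. For small $\sigma$, the map $\mathbf x\mapsto\mathbf x-\mathbf A^{-1}\nabla f(\mathbf x)$ is a contraction of the ball $\|\mathbf x\|\le\sigma/\epsilon$, which lies in $\operatorname{int}\mathcal X$. Its fixed point $\bar{\mathbf x}$ is a nondegenerate strict saddle with $\|\bar{\mathbf x}\|\le\nu$, and
$$\|\nabla f(\mathbf x)-\mathbf A(\mathbf x-\bar{\mathbf x})\|\le\sigma\|\mathbf x-\bar{\mathbf x}\|,\qquad\mathbf x\in\mathcal X. \tag{4}$$

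Let $t_0$ be the first index with $\gamma_{t_0}\le\hat\gamma$. By (1), $\gamma_{t+1}\ge\gamma_t/2$, so $\gamma_{t_0}\ge\hat\gamma/2$. Also by (1), the numbers $w_t:=\alpha^{-1}\log(\gamma_t/\gamma_{t+1})$ lie in $[0,\gamma_t]$.

Fix a block $n$, and let $I_t$ indicate the event $n\in\mathcal B_t$. The martingale $M_t:=\sum_{k=t_0}^{t-1}w_k(\alpha-I_k)$ has variance at most
$$\alpha\sum_{k\ge t_0}w_k^2\le\sum_{k\ge t_0}\gamma_k\Big(\frac{\gamma_k}{\gamma_{k+1}}-1\Big)\le2\sum_{k\ge t_0}(\gamma_k-\gamma_{k+1})\le2\hat\gamma.$$
By Kolmogorov's inequality and a union bound, $\sup_t|M_t|\le\nu/2$ for all blocks with probability at least $1-\delta$. If $B=N_b$, then $M_t\equiv0$. On this event,
$$\log\frac{\gamma_s}{\gamma_t}=M_t-M_s+\sum_{k=s}^{t-1}I_kw_k\le\nu+\sum_{k=s}^{t-1}I_k\gamma_k,\qquad t_0\le s\le t.$$
Thus each block is updated infinitely often. The steps it receives from time $t_0$ onward satisfy (3), and the first of them lies in $[\hat\gamma/4,\nu]$.

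Now argue by induction on $t\ge t_0$. Suppose that the left-hand side of (4) at $\mathbf x^s$ is at most $\nu\gamma_s$ for all $t_0\le s<t$. Apply Lemma 3 to the updates of block $n$, with $\mathbf o=\bar{\mathbf x}_n$. Its next step is at most $\gamma_t$, so $\|\mathbf x_n^t-\bar{\mathbf x}_n\|\le C\gamma_t$. If $\sigma C\sqrt{N_b}\le\nu$, then (4) gives the error bound at time $t$, which closes the induction. ∎

*Remark 1.* Along these runs, $g(\mathbf x^t)=\mathcal O(\gamma_t)$. The usual stopping criterion therefore gives no warning.

### C. Exact line search

A descent method cannot reach a saddle from a point of lower cost, so attraction can only be local. When line search approaches a face from outside that face, it zigzags with slowly varying steps [21]. This is enough to activate the same mechanism.

**Theorem 2.** *There are $L,\epsilon,\sigma$ such that the following holds. Let $\mathcal X=\mathcal P\times[0,1]$, with points $\mathbf x=(\mathbf y,\omega)$, and let $f$ be $\sigma$-close to $\frac12\mathbf y^\top\mathbf H_\epsilon\mathbf y+\frac12L^2\omega$. Then $f$ has a nondegenerate strict saddle to which FW with exact line search converges from a nonempty open set of starting points.*

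*Proof.* Take $\eta$ from Lemma 2 for the scalar model with $R=400$, and set $\epsilon=\eta$. Below, $\mathcal O(\cdot)$ hides absolute constants, while $o(1)$ tends to zero uniformly as $\sigma\to0$ with $L$ fixed.

As in Theorem 1, there is an $\mathbf o=o(1)$ with $\nabla_{\mathbf y}f(\mathbf o,0)=\mathbf 0$. Since $\partial_\omega f=L^2/2+o(1)>0$, the point $\bar{\mathbf x}:=(\mathbf o,0)$ is a nondegenerate strict saddle, and the oracle always returns some $(\mathbf v_i,0)$. Define $(\chi,\zeta,-\lambda):=\mathbf H_\epsilon(\mathbf y-\mathbf o)/\omega$, and consider the region
$$0<\omega\le\sigma,\qquad\big||\chi|-L/2\big|\le1,\qquad|\zeta|\le400,\qquad|\lambda|\le2. \tag{5}$$
There, $\nabla_{\mathbf y}f/\omega=(\chi,\zeta,-\lambda)+o(1)$. For large $L$, the oracle uses the left group if $\chi>0$ and the right group otherwise.

Along the segment to $(\mathbf v_i,0)$, the initial slope of $f$ is $-\omega[L^2/2-\chi\ell_i+\mathcal O(1)]$, and the second derivative is $\ell_i^2+\mathcal O(1)>0$. The line-search step $\gamma$ therefore satisfies
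$$\xi:=\frac{\gamma}{(1-\gamma)\omega}=\frac{L^2/2-\chi\ell_i+\mathcal O(1)}{\ell_i^2+\mathcal O(1)}+o(1)=1+\mathcal O(1/L)+o(1).$$
The update replaces $\omega$ by $(1-\gamma)\omega$ and adds exactly $\xi(\mathbf v_i-\mathbf o)$ to $(\mathbf y-\mathbf o)/\omega$. In particular, the new value of $\chi$ is
$$\frac{L^2}{2\ell_i}+\mathcal O(1/L)+o(1).$$
Choose $L$ large and then $\sigma$ small. The condition on $\chi$ in (5) is preserved and the sign of $\chi$ flips, so the groups alternate. Moreover, conditions (ii) and (iii) of Lemma 2 hold with $\theta_k=1$.

Start in the open set where $0<\omega<\sigma$, $|\chi-L/2|<1$, $|\zeta|<1$, and $|\lambda|<\eta$. While (5) holds, $\zeta$ decreases whenever $\zeta\ge21$. It moves alternately by approximately $-1$ and $+3$ whenever $\zeta\le-21$. No step moves it by more than $298$. Hence $|\zeta|\le400$ is preserved, and Lemma 2 preserves $|\lambda|\le2$.

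By induction, (5) holds forever. Since $\gamma\ge\omega/2$ at every step, $\omega\to0$, and (5) yields $\mathbf x^t\to\bar{\mathbf x}$. ∎

## IV. Saddle-Avoiding Step Sizes for RB-FW

Both traps rely on consecutive steps having nearly equal lengths. This suggests the step sizes
$$\boxed{\gamma_t=\xi_t\bar\gamma_t,\qquad\xi_t\sim\text{Uniform}[0,1]} \tag{6}$$
where $\{\bar\gamma_t\}$ is regular and square summable, and $\xi_t$ is independent of $\mathcal B_t$ and of the past. The iterates remain feasible, and no additional oracle calls are needed.

A random step length only perturbs the iterate along the direction chosen by the oracle. It must therefore be shown that these directions are rich enough.

Let $\mathbf D_{\mathcal B}$ be the matrix that zeroes the blocks outside $\mathcal B$. A *move* at a stationary point $\bar{\mathbf x}$ is a pair $(\mathcal B,\mathbf s)$ with $\mathbf s$ a vertex of $\mathcal F$. Its *direction* is $\mathbf u=\mathbf D_{\mathcal B}(\mathbf s-\bar{\mathbf x})\in\mathcal V$. Say that $\bar{\mathbf x}$ is in *general position* if the following holds: whenever a set of moves covers all blocks and $\sum_j\mu_j\mathbf u_j=\mathbf 0$ with all $\mu_j>0$, the directions $\mathbf u_j$ span $\mathcal V$.

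**Lemma 4.** *Let $f_0$ be $C^2$. For Lebesgue-almost every $\mathbf c\in\mathbb R^d$, the function $f_0(\mathbf x)+\mathbf c^\top\mathbf x$ has finitely many stationary points on $\mathcal X$. All of them are nondegenerate and in general position.*

*Proof.* See Appendix D. ∎

The next lemma plays the role of the stable manifold theorem.

**Lemma 5 (Escape).** *Let $\bar{\mathbf x}$ be a nondegenerate strict saddle in general position. There is an $\eta>0$ with the following property. Let $\mathbf z^t\in\mathcal V$ be determined by the history before iteration $t$, and suppose that*
$$\mathbf z^{t+1}=\mathbf z^t+\xi_t\mathbf D_{\mathcal B_t}(\mathbf s^t-\bar{\mathbf x})+\mathbf e^t,\qquad\|\mathbf e^t\|\le\eta, \tag{7}$$
*where $\mathbf s^t$ is a vertex of $\mathcal F$ minimizing $\mathbf s^\top\mathbf H\mathbf z^t$. Then $\liminf_t\|\mathbf z^t\|/t>0$ almost surely.*

*Proof.* See Appendix E. ∎

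**Theorem 3 (Convergence to a local minimizer).** *Let $\mathcal X$ be any product of polytopes and let $f_0$ be $C^2$. For almost every $\mathbf c\in\mathbb R^d$, the following holds for $f(\mathbf x)=f_0(\mathbf x)+\mathbf c^\top\mathbf x$. For every $B$ and every $\mathbf x^0\in\mathcal X$, the iterates of Algorithm 1 with step sizes (6) converge almost surely to a strict local minimizer of $f$ on $\mathcal X$.*

*Proof.* Take $\mathbf c$ as in Lemma 4. Averaging (2) over $\xi_t$ gives
$$\mathbb E[f(\mathbf x^{t+1})]\le\mathbb E[f(\mathbf x^t)]-\frac{\alpha\bar\gamma_t}2\,\mathbb E[g(\mathbf x^t)]+\frac{\bar\gamma_t^2\bar C_f^B}6. \tag{8}$$
Hence $\sum_t\bar\gamma_tg(\mathbf x^t)<\infty$ almost surely.

Since $g$ is Lipschitz, $|g(\mathbf x^{t+1})-g(\mathbf x^t)|\le C\bar\gamma_t$ for some $C$. Also, $\sum_t\bar\gamma_t=\infty$ by (1). If $g(\mathbf x^t)\ge2\delta$, then $g$ stays at least $\delta$ over subsequent iterations whose $\bar\gamma_k$ sum to at least $\delta/C$. These iterations contribute at least $\delta^2/C$ to the tail of a convergent series. Thus $g(\mathbf x^t)\to0$. The stationary points are finitely many and the steps vanish, so $\mathbf x^t$ converges to one of them.

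It remains to show that the event $\mathcal E:=\{\mathbf x^t\to\bar{\mathbf x}\}$ is null for each strict saddle $\bar{\mathbf x}$. Define
$$\mathbf y(\mathbf x):=\mathbf H^{-1}\boldsymbol\Pi\nabla f(\mathbf x),\qquad\mathbf z^t:=\mathbf y(\mathbf x^t)/\bar\gamma_t.$$
The map $\mathbf y$ is $C^1$ and vanishes at $\bar{\mathbf x}$, where its derivative acts as the identity on $\mathcal V$. On $\mathcal E$, the oracle eventually returns only vertices of $\mathcal F$, and these minimize $\mathbf s^\top\mathbf H\mathbf z^t$ over $\mathcal F$. Furthermore, on $\mathcal E$,
$$\mathbf z^{t+1}-\mathbf z^t=\frac{\mathbf y(\mathbf x^{t+1})-\mathbf y(\mathbf x^t)}{\bar\gamma_t}+\Big(\frac1{\bar\gamma_{t+1}}-\frac1{\bar\gamma_t}\Big)\mathbf y(\mathbf x^{t+1})=\xi_t\mathbf D_{\mathcal B_t}(\mathbf s^t-\bar{\mathbf x})+o(1).$$
So (7) eventually holds on $\mathcal E$.

For each $t_0$, follow $\mathbf z^t$ from time $t_0$ until the first iteration that violates the requirements of Lemma 5. From that iteration onward, use (7) with $\mathbf e^t=\mathbf 0$. Lemma 5 applies to each of these countably many sequences, and on $\mathcal E$ one of them agrees with $\mathbf z^t$ forever. Therefore $\liminf_t\|\mathbf z^t\|/t>0$ almost surely on $\mathcal E$.

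On the other hand, (1) gives $\|\mathbf z^t\|\le(1+\alpha t)\|\mathbf y(\mathbf x^t)\|=o(t)$ on $\mathcal E$. Hence $\mathcal E$ is null. ∎

*Remark 2.* The rates of [5] are retained up to constants. Take $\bar\gamma_t=4/(\alpha t+4)$. Summing (8) gives $\min_{k\le t}\mathbb E[g(\mathbf x^k)]=\mathcal O(1/\log t)$. For convex $f$ with minimum $f^*$, induction in (8) using $g\ge f-f^*$ gives
$$\mathbb E[f(\mathbf x^t)]-f^*\le\frac{\max\{4(f(\mathbf x^0)-f^*),\ 8\bar C_f^B/(3\alpha)\}}{\alpha t+4}.$$

*Remark 3.* An arbitrarily small random $\mathbf c$ with a density suffices in Theorem 3, but some genericity is needed. Consider $f=2(x_1+x_2)^2-(x_1-x_2)^2$ on the single block $[-1,1]^2$, with $\mathbf x^0=(1,1)$. Almost surely, the iterates stay on the diagonal, where the only stationary point is the saddle at the origin. Theorem 1 shows that the perturbation alone does not suffice either.

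## V. Applications

### A. Quadratic programs over the simplex

The failure in Theorem 1 also occurs on the probability simplex.

**Corollary 1.** *There is a quadratic form on the probability simplex in $\mathbb R^5$ such that, for every starting point and every regular step-size sequence, all limit points of FW are strict saddles.*

*Proof.* Let $\mathbf V:=[\mathbf v_1,\dots,\mathbf v_5]$ and $f(\mathbf p):=\frac12\mathbf p^\top\mathbf V^\top\mathbf H_\epsilon\mathbf V\mathbf p$. Then $\mathbf V\mathbf p^t$ is an FW run on $\mathcal P$, so $\mathbf V\mathbf p^t\to\mathbf 0$ by Theorem 1. At any limit point the gradient vanishes. For small $\tau>0$, the direction toward a feasible preimage of $(0,0,\tau)$ has negative curvature. ∎

### B. Potential games

In a finite potential game, the mixed strategies form a product of simplices, and the negative potential is affine in each block. FW with $\gamma_t=1/(t+1)$ is then fictitious play. The next result is a discrete-time counterpart of [13] that also covers asynchronous updates.

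**Corollary 2.** *If $f_0$ is concave in each block separately, the limit in Theorem 3 is a vertex of $\mathcal X$. In particular, for almost every linear perturbation of the potential, fictitious play with the random step sizes (6) converges almost surely to a pure Nash equilibrium.*

*Proof.* A concave function on a segment has no strict local minimizer in the interior of that segment. Hence every block of the limit is a vertex. Stationary points of the negative potential are Nash equilibria. ∎

## VI. Concluding Summary

The stationarity guarantees for nonconvex RB-FW cannot be upgraded to local optimality under the existing step sizes. Nondegenerate saddles can attract every starting point under diminishing steps, and an open set under line search, in a manner stable under perturbation of the objective. Randomizing the step length restores generic convergence to strict local minimizers on all products of polytopes.

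The counterexamples are ill conditioned, and Theorem 3 is asymptotic. Polynomial bounds on the escape time, and an extension to curved feasible sets, remain open.

## Appendix

### A. Proof of Lemma 1

*Scalar model, $\lambda=0$.* Only vertex 4 increases $\zeta$, and it requires $\zeta\le0$. After a transient bounded in terms of $R$, one thus has $\zeta\le3$ forever. A left step subtracts $4$ if $\zeta>0$ and at least $1$ otherwise, so it then ends at $\zeta\le-1$. The following right step must use vertex 4. Hence vertex 5 is never used again, and every height is at least $0.1$.

*Scalar model, $\lambda=1$.* Comparing scores gives the following necessary conditions.

| Vertex | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Requires | $\zeta\le-10$ | $-10\le\zeta\le5$ | $\zeta\ge5$ | $\zeta\le1$ | $\zeta\ge1$ |

After a bounded transient, $\zeta\le4$ forever, so vertex 3 is not used. A left step followed by vertex 4 then raises $\zeta$ by $1$ or $2$. This continues until vertex 5 is used.

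Consider a cycle that starts just after one use of vertex 5 and ends with the next. Its left steps start at values in $[-296,4]$ that increase by at least $1$ each time. The cycle therefore has $n'\le602$ steps and uses vertex 2 at most $15$ times. Its total height is at most
$$0.1n'+150-300\le-0.1n'.$$
Consequently, there is a $C_R$ such that every scalar run of $n$ steps satisfies
$$\sum_kb_{i_k}\ge\frac n{10}-C_R\quad(\lambda=0),\qquad\sum_kb_{i_k}\le C_R-\frac n{10}\quad(\lambda=1). \tag{9}$$
This proves the lemma for the scalar model.

*Planar model.* Let $\Delta(\zeta)$ be the minimum of $\zeta a_i-\lambda b_i$ over the left group minus its minimum over the right group. This function is Lipschitz and independent of $L$. Put $\chi':=\chi-\Delta(\zeta)/(2L+1)$.

A left step requires $\chi'\ge0$ and changes $\chi'$ by $-L+\mathcal O(1/L)$. A right step requires $\chi'\le0$ and changes it by $L+1+\mathcal O(1/L)$. After a transient, therefore, $|\chi'|\le L+2$ and no group is used three times in a row.

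If $\zeta>5$, every step lowers $\zeta$ by at least $4$. If $\zeta<-10$, left steps add $-1$ and right steps add $3$, so any three such steps raise $\zeta$ by at least $1$. After a further transient, $|\zeta|\le400$. For large $L$, this implies $|\chi-\chi'|<1$ and $|\chi|\le L+3$. Both transients are bounded in terms of $R$ and $L$.

If $1\le|\chi|\le L-1$, the next two steps use different groups. The variable $\chi$ stays in one coset of $\mathbb Z$, which has at most ten other values in $[-L-3,L+3]$. Every step adds $L+1$ modulo $2L+1$, and these two integers are coprime. Thus $\chi$ takes distinct values during any $2L+1$ consecutive steps, and at most ten of those steps are followed by a step from the same group.

After the transients, a run of $n$ steps therefore splits into at most $11+5n/L$ alternating stretches. On each stretch, $\zeta$ follows the scalar model, so (9) applies with the absolute constant $C_{400}$. For $L\ge100C_{400}$, summing over the stretches gives (9) with $n/20$ in place of $n/10$ and a constant depending on $R$ and $L$. The claim follows for large $m$. ∎

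### B. Proof of Lemma 2

Take $m$ from Lemma 1. There is a $\kappa\in(0,1)$ with the following property. Suppose that $\eta\le\kappa$, and that $m$ consecutive steps all have $|\lambda_k-\lambda|\le\kappa$ for one fixed $\lambda\in\{0,1\}$. Then their index string is also that of an exact run with parameter $\lambda$ started from $\|\mathbf z\|\le R$.

Indeed, if this failed, one could let $\kappa\to0$ and pass to a subsequence with a fixed offending string and convergent initial states. The limit would be an exact run with that string, because ties may be broken arbitrarily. Hence Lemma 1 applies to such windows of $m$ steps.

Suppose that $t\le K$ is the first index with $\lambda_t>1+\kappa$. Let $s<t$ be the last earlier index with $\lambda_s\le1$. With $\Theta_k:=\theta_k\cdots\theta_{t-1}\in(0,1+\eta]$,
$$\lambda_t=\Theta_s\lambda_s+\epsilon\sum_{k=s}^{t-1}\Theta_{k+1}(b_{i_k}+e_k).$$
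Group the indices $s+1,\dots,t-1$ into windows of length $m$, leaving at most $m$ terms of the sum ungrouped. In each window, the heights sum to at most $-1$ and the weights agree up to a factor $1+\mathcal O(m\eta)$. For small $\eta$, every window therefore contributes a negative amount. It follows that
$$\lambda_t\le(1+\eta)(1+301m\eta)<1+\kappa,$$
a contradiction.

Similarly, suppose that $t$ is the first index with $\lambda_t<-\kappa$, and let $s$ be the last earlier index with $\lambda_s\ge-\eta$. The windows now contribute positive amounts, so $\lambda_t\ge-(1+\eta)(\eta+301m\eta)>-\kappa$. This is again a contradiction. ∎

### C. Proof of Lemma 3

Write $\mathbf H_\epsilon\mathbf y^k/\gamma_k=(\mathbf z^k,-\lambda_k)$ with $\mathbf z^k\in\mathbb R^2$. Let $D:=1+\max_i\|\mathbf v_i\|$, so that $\|\mathbf y^k\|\le D$. The projection of $\mathcal P$ onto the first two coordinates contains a disc of some radius $r>0$ about the origin.

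Suppose that $|\lambda_k|\le2$. The choice of $i_k$ gives $(\ell_{i_k},a_{i_k})^\top\mathbf z^k\le-r\|\mathbf z^k\|+5D$. For $\nu\le r/4$, expanding the squared norm of the update yields an $R_0$, depending only on $r$ and $D$, such that
$$\gamma_{k+1}\|\mathbf z^{k+1}\|\le\begin{cases}\gamma_k(\|\mathbf z^k\|-r/2),&\|\mathbf z^k\|\ge R_0,\\ \gamma_k(R_0+D),&\|\mathbf z^k\|<R_0.\end{cases} \tag{10}$$
Set $R:=2(R_0+D)$, and take $\eta$ from Lemma 2 for the planar model. By (3), $\beta_k:=\gamma_k/\gamma_{k+1}\in[1,e^{2\nu}]$. For small $\nu$, (10) shows that $\|\mathbf z^k\|\le R$ and $|\lambda_k|\le2$ imply $\|\mathbf z^{k+1}\|\le R$.

With $\theta_k:=\beta_k(1-\gamma_k)$, the update reads
$$\frac{\mathbf y^{k+1}}{\gamma_{k+1}}=\theta_k\frac{\mathbf y^k}{\gamma_k}+\beta_k(\mathbf v_{i_k}-\mathbf o).$$
Here $\theta_k\ge1-\nu$, and (3) bounds all products of consecutive $\theta_k$ by $e^\nu$. Fix $\nu$ so small that conditions (ii) and (iii) of Lemma 2 hold whenever $\|\mathbf z^k\|\le R$. This choice does not involve $\underline\gamma$ or $\epsilon$.

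Since $\gamma_k\to0$, (3) implies $\sum_k\gamma_k=\infty$. Let $k_0$ be the first index with $\sum_{k<k_0}\gamma_k>2D/r$. By (3), all $k\le k_0$ satisfy
$$\gamma_k\ge\gamma_*:=\underline\gamma\,e^{-2D/r-1}.$$
This proves the claim for $K\le k_0$, with $C=D/\gamma_*$.

Now let $K>k_0$, and set $\epsilon:=\eta\min\{1,\gamma_*/D\}$. Then $|\lambda_k|\le\eta$ for $k\le k_0$. The first case of (10) cannot occur for all $k<k_0$, because $\gamma_0\|\mathbf z^0\|\le D$. Hence $\|\mathbf z^{k_0}\|\le R$. Starting from $k_0$, the invariance above and Lemma 2 show by induction that $\|\mathbf z^k\|\le R$ and $|\lambda_k|\le2$ up to $k=K$. Thus $\|\mathbf y^K\|\le(R+2/\epsilon)\gamma_K$. ∎

### D. Proof of Lemma 4

Fix a face $\mathcal F$ of positive dimension. For a set $\{(\mathcal B_j,\mathbf s_j)\}$ of moves covering all blocks, consider the smooth map
$$\mathbf T(\boldsymbol\mu):=\Big(\sum_j\mu_j\mathbf D_{\mathcal B_j}\Big)^{-1}\sum_j\mu_j\mathbf D_{\mathcal B_j}\mathbf s_j\in\mathcal F,\qquad\boldsymbol\mu>\mathbf 0.$$
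The relation $\sum_j\mu_j\mathbf u_j=\mathbf 0$ means that $\bar{\mathbf x}=\mathbf T(\boldsymbol\mu)$. In that case,
$$\frac{\partial\mathbf T}{\partial\mu_j}=\Big(\sum_l\mu_l\mathbf D_{\mathcal B_l}\Big)^{-1}\mathbf u_j.$$
The matrix in this formula maps $\mathcal V$ onto itself. So the $\mathbf u_j$ span $\mathcal V$ unless $\bar{\mathbf x}$ is a critical value of $\mathbf T$. By Sard's theorem, these critical values form a null subset of $\mathcal F$. Let $\mathcal Z$ be their union over the finitely many sets of moves, together with the relative boundary of $\mathcal F$.

The map $\mathbf G:=-\boldsymbol\Pi\nabla f_0$ from $\mathcal F$ to $\mathcal V$ is $C^1$ between spaces of equal dimension. Hence both $\mathbf G(\mathcal Z)$ and the critical values of $\mathbf G$ are null. For almost every $\mathbf c$, the vector $\boldsymbol\Pi\mathbf c$ avoids these sets for every face.

A stationary point with face $\mathcal F$ satisfies $\mathbf G(\bar{\mathbf x})=\boldsymbol\Pi\mathbf c$. It is therefore nondegenerate and in general position. Both properties are trivial when $\mathcal F$ is a vertex.

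Finally, every stationary point near $\bar{\mathbf x}$ lies in the relative interior of $\mathcal F$ and solves the same equation. By the inverse function theorem, it equals $\bar{\mathbf x}$. The stationary set is compact and discrete, hence finite. ∎

### E. Proof of Lemma 5

Let $\phi(\mathbf z):=\frac12\mathbf z^\top\mathbf H\mathbf z$ and $M:=\binom{N_b}{B}$. For $0<h\le1$, an *$h$-sweep* consists of $M$ consecutive iterations in which $\mathcal B_t$ runs through all $B$-subsets in a fixed order and all $\xi_t$ lie in $[h/2,h]$. Constants in $\mathcal O(\cdot)$ do not depend on $h$ or $\eta$.

**Step 1: A function with negative drift.** Define
$$G_n(\mathbf z):=\max_{\mathbf s_n\in\mathcal F_n}(\bar{\mathbf x}_n-\mathbf s_n)^\top(\mathbf H\mathbf z)_n.$$
These functions are nonnegative and Lipschitz. By nondegeneracy, $\sum_nG_n(\mathbf z)\ge r\|\mathbf z\|$ for some $r>0$. The direction $\mathbf u^t$ used in (7) satisfies $(\mathbf u^t)^\top\mathbf H\mathbf z^t=-\sum_{n\in\mathcal B_t}G_n(\mathbf z^t)$.

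Let $\mathbf d$ be the displacement from $\mathbf z$ in either of two situations: one random iteration, with $h=1$, or one fixed $h$-sweep. Suppose that the errors are at most $\eta_0h$ and that $\|\mathbf z\|\ge Rh$. For small $\eta_0$ and large $R$, both situations give
$$\|\mathbf d\|\le C_0h,\qquad\mathbb E[\mathbf d^\top\mathbf H\mathbf z]\le-c_0h\|\mathbf z\|,\qquad c_0:=\alpha r/4,$$
where no expectation is needed for the sweep. Set $\vartheta:=c_0/(2C_0)$, and define
$$Q:=\phi^2+\vartheta^2\|\mathbf z\|^4,\qquad W:=\phi\,Q^{-1/4},\qquad W(\mathbf 0):=0.$$
The function $W$ is positively homogeneous of degree one and smooth away from the origin. It thus has a Lipschitz constant $\Lambda$, and its Hessian is $\mathcal O(1/\|\mathbf z\|)$. Moreover,
$$\nabla W=Q^{-1/4}\Big[\Big(1-\frac{\phi^2}{2Q}\Big)\mathbf H\mathbf z-\frac{\vartheta^2\phi\|\mathbf z\|^2}{Q}\,\mathbf z\Big].$$
The first coefficient in brackets lies in $[\frac12,1]$, and the second has magnitude at most $\vartheta/2$. Hence $\mathbb E[\mathbf d^\top\nabla W]\le-\frac14c_0h\|\mathbf z\|Q^{-1/4}$, where $\|\mathbf z\|Q^{-1/4}$ is bounded away from zero. After enlarging $R$, there is a $\kappa>0$ such that in both situations
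$$\mathbb E[W(\mathbf z+\mathbf d)]\le W(\mathbf z)-\kappa h\qquad\text{whenever }\|\mathbf z\|\ge Rh. \tag{11}$$

**Step 2: Reduction to reaching a sublevel set.** The increments of $W(\mathbf z^t)$ are bounded. By (11), $\exp(\beta W(\mathbf z^t))$ is a supermartingale outside the ball $\|\mathbf z\|\le R$ for some $\beta>0$. Inside that ball, $W\ge-\Lambda R$. By optional stopping, there is a $K$ such that a process with $W\le-K$ returns to the ball with conditional probability at most $\frac12$.

It now suffices to prove the following claim.

*Claim.* For small $\eta$, there are $p>0$ and $T$ such that, from any point of the ball, $\{W\le-K\}$ is reached within $T$ iterations with conditional probability at least $p$.

Indeed, after any visit to the ball there is then probability at least $p/2$ that no visit occurs more than $T$ iterations later. So the ball is almost surely visited finitely often. The strong law for bounded martingale differences and (11) give $\limsup_tW(\mathbf z^t)/t\le-\kappa$. Since $|W|\le\Lambda\|\mathbf z\|$, the lemma follows.

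To prove the claim, observe a sequence of $h$-sweeps at their endpoints, and call an endpoint with $\|\mathbf z\|\le Rh$ *central*. One sweep after a central endpoint, $W\le\Lambda(R+C_0)h$. By (11), $W$ then falls by at least $\kappa h$ per sweep until the next central endpoint. This has two consequences.

- (a) Consecutive central endpoints are $\mathcal O(1)$ sweeps apart. Between them, $\|\mathbf z\|=\mathcal O(h)$.
- (b) For $h=1$, a path that starts in the ball and keeps $W>-K$ stays within a fixed radius $R'\ge R+C_0$.

**Step 3: Long steps use a spanning set of directions.** Consider $n_1$ consecutive $1$-sweeps starting in the ball. Up to an error of at most $Mn_1\eta$, their displacement is $n_1\sum_j\mu_j\mathbf u_j$, where $j$ ranges over the moves used. The weights are nonnegative, sum to at most $M$, and give each block total weight at least $\frac12$.

If these directions do not span $\mathcal V$, general position implies $\sum_j\mu_j\mathbf u_j\ne\mathbf 0$ on this compact set of weights. There are finitely many sets of moves, so the norm of this sum is at least some fixed $c_1>0$.

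Fix $n_1>(R+R'+1)/c_1$ and require $Mn_1\eta\le1$. By (b), during the $n_1$ sweeps either $W\le-K$ is reached, or the directions used span $\mathcal V$ and the endpoint has norm at most $R'$. The probability that the next $Mn_1$ iterations form such sweeps is $p_1:=(2M)^{-Mn_1}$.

**Step 4: Short steps escape from all but a thin set.** Let $h\le\min\{\frac12,\eta_0\}$ and $n_2:=\lceil(\Lambda R'+K)/(\kappa h)\rceil+1$. A *fine path* consists of $2n_2$ $h$-sweeps with all multipliers in $[h-h^2,h]$ and all errors at most $h^2$. Let $\Gamma$ be the set of points of norm at most $R'$ from which *some* fine path keeps $W>-K$ throughout.

By (11) and the choice of $n_2$, such a path has a central endpoint in each of its two halves. By (a), its position after $n_2$ sweeps is $\mathcal O(h)$.

Compare two such paths. They use the same block sets. At each iteration, their directions $\mathbf u$ and $\mathbf u'$ minimize the linear forms given by $\mathbf H\mathbf z$ and $\mathbf H\mathbf z'$ over the same set. Therefore
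$$(\mathbf u-\mathbf u')^\top\mathbf H(\mathbf z-\mathbf z')\le0. \tag{12}$$
The difference $\mathbf z-\mathbf z'$ stays bounded and changes by $h(\mathbf u-\mathbf u')+\mathcal O(h^2)$ per iteration. By (12), $\phi(\mathbf z-\mathbf z')$ rises by at most $\mathcal O(h^2)$ per iteration. After $Mn_2=\mathcal O(1/h)$ iterations, its magnitude is $\mathcal O(h^2)$. It follows that, for some constant $C$,
$$\phi(\mathbf z-\mathbf z')\ge-Ch\qquad\text{for all }\mathbf z,\mathbf z'\in\Gamma.$$
The same holds, with a larger $C$, on the open $h$-neighborhood $\Gamma'$ of $\Gamma$.

Since $\mathbf H$ has a negative eigenvalue, every line parallel to a corresponding eigenvector meets $\Gamma'$ in a set of diameter $\mathcal O(\sqrt h)$. By Fubini's theorem, the bounded set $\Gamma'$ has volume $\mathcal O(\sqrt h)$ in $\mathcal V$.

**Step 5: Combining the two stages.** Let $\mathbf z$ be the starting point in the ball. There are finitely many strings of $Mn_1$ moves whose directions span $\mathcal V$. For each fixed such string, the random point $\mathbf z+\sum_k\xi_k\mathbf u_k$ has a bounded density on $\mathcal V$. The probability that any of these points lies in $\Gamma'$ is therefore $\mathcal O(\sqrt h)$.

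Fix $h$ so that this probability is at most $p_1/2$. Then fix $\eta\le h^2$ with $Mn_1\eta<h$. With probability at least $p_1/2$, the first $Mn_1$ iterations either reach $W\le-K$ or end at a point of norm at most $R'$ outside $\Gamma$.

Independently, with probability $p_2:=(h^2/M)^{2Mn_2}$, the following iterations form a fine path. From a point of norm at most $R'$ outside $\Gamma$, every fine path reaches $W\le-K$. The claim holds with $p=p_1p_2/2$ and $T=M(n_1+2n_2)$. ∎
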